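# The Reliability of Non-Adaptive Search with Measurement Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target travels around a circle at constant velocity. It is to be located by yes/no queries, fixed in advance, whose answers become noisier as the queried set grows. We ask how fast the error probability can decay with the number of queries. For a known velocity, we find the optimal exponent at zero rate and at every targeting rate above a critical one. It strictly exceeds the random coding exponent of Kaspi, Shayevitz and Javidi whenever the rate-optimal query covers less than half of the circle. For an unknown velocity, aliasing puts a ceiling on the exponent, and we compute this ceiling exactly for every positive noise function. Under constant noise it is 3/7 of the Bhattacharyya distance, and for crossover probabilities of at least 0.28 we obtain the optimal exponent at all rates.

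## I. Introduction

An agent wants to locate a point that moves around a circle with constant velocity, which she may or may not know. She fixes $N$ subsets of the circle, and at time $n$ asks whether the point lies in the $n$th one. An answer about a set of measure $q$ is flipped with probability $p[q]$, which grows with $q$. At resolution $\delta=e^{-NR}$, the best error probability behaves like $e^{-NE(R)}$. This paper is about the reliability function $E(R)$.

The model is due to Kaspi, Shayevitz and Javidi [1]. Their Theorem 1 gives the maximal targeting rate as $C=\max_q I(q,p[q])$ for a known velocity, and as $C/2$ for an unknown one. It also states that Gallager's exponent $E_r$ is achievable, evaluated at $R$ and $2R$ respectively. No converse is given for the exponent. The journal version [2] has the same exponent for a stationary target. For a moving target, its rate bounds meet only as the maximal speed vanishes. Zhou and Hero [3], [4] study the resolution at a fixed error probability, and their moving-target bound also pays for the speed. The optimal exponent is known for adaptive search with a known velocity [2], [5]. To our knowledge, it has not been determined for non-adaptive search with varying noise or unknown velocity.

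Two features separate this question from channel coding. First, the noise level constrains only an average over the codebook, so different targets may receive codewords of different compositions, each with its own sphere-packing slope. Second, two targets whose velocities differ by $1/k$ may occupy the same point once in every $k$ steps. We obtain the following results.

- **Known velocity.** We determine $E(R)$ above a critical rate and at zero rate (Theorem 1). The converse rests on a concavity property of the binary symmetric channel, which shows that mixing compositions does not help.
- **Unknown velocity.** We determine the largest achievable exponent, with no speed limit (Theorem 2). It lies between $1/2$ and $6/7$ of the value for a known velocity. It also shows that the exponent stated in [1] for an unknown velocity can fail at low rates.
- **Unknown velocity and constant noise.** We determine $E(R)$ at high rates for every crossover probability $p$, and at all rates for $p\ge0.28$ (Theorem 3).

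Random query sets on a fine partition, concentration of their sizes, and trajectory counting come from [1]. Constant composition coding is classical [7]. The tilting argument and the Plotkin-type averaging in our converses follow Shannon, Gallager and Berlekamp [8]. Theorem 3 uses a converse of Barg and McGregor [9].

## II. Preliminaries

### A. Notations

Logarithms are natural, $h$ is the binary entropy, and $|t|_c$ is the distance from $t$ to the nearest integer. We write $|S|$ for measure or cardinality. Let $P_q=\mathrm{Bern}(q)$, let $W_q$ be the binary symmetric channel BSC$(p[q])$, and put
$$u(q)=2\sqrt{p[q](1-p[q])},\qquad B(q)=-\log u(q).$$
Thus $B(q)$ is the Bhattacharyya distance of $W_q$. Query sizes $q$ range over $[0,\frac12]$. Let $q^*$ attain $C=\max_qI(P_q,W_q)$. Gallager's functions [6] are
$$E_0(\rho,q)=-\log\sum_y\Big(\sum_xP_q(x)W_q(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_r(R,q)=\max_{0\le\rho\le1}[E_0(\rho,q)-\rho R].$$

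### B. Setup

The noise function $p:[0,\frac12]\to(0,\frac12)$ is continuous and non-decreasing. In particular, we assume $p[0]>0$. A trajectory $\theta=(w_0,v)$ has positions $w_n=w_0+nv \pmod 1$. A strategy consists of possibly random measurable sets $S_1,\dots,S_N$ with $|S_n|\le\frac12$, and an estimator. The estimator sees the sets and the bits $x_n(\theta)=\mathbb 1(w_n\in S_n)$, passed independently through the channels $W_{|S_n|}$. It errs if
$$\max\{|\hat w_N-w_N|_c,\,|\hat v-v|_c\}>\delta.$$

Let $\varepsilon_{\rm u}(N,\delta)$ be the optimal worst-case error probability. Let $\varepsilon_{\rm k}(N,\delta)$ be its analogue for a known velocity, which we may take to be zero. Define
$$E_{\rm u}(R)=\limsup_{N\to\infty}-\tfrac1N\log\varepsilon_{\rm u}(N,e^{-NR}),$$
and define $E_{\rm k}$ likewise. All our lower bounds hold for the $\liminf$. We use two reductions throughout.

**(R1)** A strategy with worst-case error $\varepsilon$ has a realization whose error, averaged over a uniform $\theta$, is at most $\varepsilon$. Converses therefore deal with fixed sets, of sizes $q_n$, and with average error.

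**(R2)** If $\big||S_n|-q_n\big|\le2/N$ for all $n$, then replacing $W_{|S_n|}$ by $W_{q_n}$ changes all probabilities by a factor $e^{o(N)}$. In our random designs, $|S_n|$ is either constant or an average of exponentially many independent bounded variables. By Hoeffding's inequality, the condition then fails with doubly exponentially small probability, and we count failure as an error.

**Lemma 1.** *Let fixed sets achieve average error $\varepsilon$, and put $d_n(t)=|S_n\triangle(S_n-t)|$. Suppose $\max\{|a+Nb|_c,|b|_c\}>2\delta$, with $b=0$ if the velocity is known. Then*
$$\log(1/\varepsilon)\le\sum_nB(q_n)\,d_n(a+nb)+O(\sqrt N),$$
*where the constant depends only on $p[0]$.*

*Proof.* Let $P,P'$ be the output laws under $\theta$ and $\theta'=\theta+(a,b)$. No estimate is correct for both trajectories. So their error probabilities sum to at least
$$\sum\min(P,P')=\sum\sqrt{PP'}\,e^{-|\log(P/P')|/2}.$$
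Under the normalized measure $\sqrt{PP'}$, the variable $\log(P/P')$ is a sum of independent, bounded, symmetric terms. By Jensen's inequality, the last display is at least
$$\exp\Big(-\sum_nB(q_n)\mathbb 1(x_n(\theta)\ne x_n(\theta'))-O(\sqrt N)\Big).$$
Average over $\theta$ and apply Jensen's inequality again. ∎

## III. Known Velocity

With $V$ ranging over binary channels, define
$$F(\rho,q)=\min_V\big[D(V\|W_q|P_q)+\rho I(P_q,V)\big],\qquad F(\rho)=\max_qF(\rho,q),$$
$$E_{\rm rc}(R)=\max_{0\le\rho\le1}[F(\rho)-\rho R],\qquad E_{\rm sp}(R)=\sup_{\rho\ge0}[F(\rho)-\rho R].$$
If the last two functions agree at some rate, they agree at all larger rates. Let $R_c$ be the infimum of the rates at which they agree.

We have $R_c\le F(1)$, since $F(\rho)\le\rho F(1)$ for $\rho\ge1$. Also $F(1)<C$, since slightly increasing the crossover probability of $V=W_q$ lowers $I$ to first order and raises $D$ only to second order.

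**Theorem 1.** *For every $R>0$,*
$$E_{\rm rc}(R)\le E_{\rm k}(R)\le E_{\rm sp}(R),$$
*with equality for $R\ge R_c$. If $q^*<\frac12$, then $E_{\rm rc}(R)>E_r(R,q^*)$ for all $R<C$. Moreover,*
$$E_{\rm k}(0+)=\max_q2q(1-q)B(q).$$

### A. Proof of Converse

Fix $q$ and label the outputs $\pm1$. Let $Q_\zeta(y)=e^{\zeta y}/(2\cosh\zeta)$. Then $W_q(\cdot|x)=Q_{\gamma_x}$, where $\gamma_1=-\gamma_0=\gamma=\frac12\log\frac{1-p[q]}{p[q]}$. Write $\psi=\log\cosh$, $m=\tanh$ and $\sigma=1/\cosh$, so that $\psi''=\sigma^2=1-m^2$ and
$$D(Q_\eta\|Q_\zeta)=\int_\eta^\zeta(\zeta-y)\,\sigma(y)^2\,dy.\tag{1}$$
For $0<s<1$, $\bar s=1-s$ and $|\zeta|\le\gamma$, put
$$\eta_x=\bar s\gamma_x+s\zeta,\qquad D_x=D(Q_{\eta_x}\|Q_{\gamma_x}),\qquad J_x=D(Q_{\eta_x}\|Q_\zeta),$$
$$\mu_x(s,\zeta)=\bar sD_x+sJ_x=\bar s\psi(\gamma)+s\psi(\zeta)-\psi(\eta_x)=-\log\sum_yQ_{\gamma_x}(y)^{\bar s}Q_\zeta(y)^s.$$
By (1), $D_x\le2\gamma^2s^2$ and $J_x\le2\gamma^2\bar s^2$.

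The quantity $\mu_x$ is the minimum of $\bar sD(V\|Q_{\gamma_x})+sD(V\|Q_\zeta)$ over output laws $V$. Since $I(P,V)=\min_QD(V\|Q|P)$, it follows that
$$f(s):=\min_\zeta\,[q\mu_1+(1-q)\mu_0]=\bar s\,F(s/\bar s,q).\tag{2}$$
For $q>0$, the minimizer lies in $(-\gamma,\gamma)$. It is unique by strict convexity in the output law, so $f$ is differentiable.

The next lemma assigns each input letter a price that does not depend on $s$.

**Lemma 2.** *Let $E,R>0$ satisfy $F(\rho,q)\le E+\rho R$ for all $\rho\ge0$. There are prices $t_0,t_1\ge0$ with $(1-q)t_0+qt_1\le1$, and a smooth curve $\zeta(s)\in[-\gamma,\gamma]$ with $|s\zeta'(s)|\le2\gamma$, such that*
$$\mu_x(s,\zeta(s))\le t_x(\bar sE+sR)\qquad\text{for all }s\text{ and }x.$$

*Proof.* For $q=0$, take $\zeta\equiv-\gamma$, $t_0=0$ and $t_1$ large. Now assume $q>0$.

*Step 1: concavity.* Put
$$\alpha=m(\zeta)-m(\eta_0),\quad \beta=m(\eta_1)-m(\zeta),\quad c_0=\gamma+\zeta,\quad c_1=\gamma-\zeta.$$
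Then $\partial_\zeta\mu_0=s\alpha$, $\partial_\zeta\mu_1=-s\beta$ and $\partial_s\mu_x=J_x-D_x$. The ratio $\mu_1/\mu_0$ decreases from $\infty$ to $0$ as $\zeta$ crosses $(-\gamma,\gamma)$. So for each $k>0$, the equation $\mu_1=k\mu_0$ defines a smooth curve $\zeta(s)$. We claim that $\mu_0$ is concave along it.

Let $z=s\zeta'(s)$. Differentiating $\log(\mu_1/\mu_0)$ along the curve gives
$$z=\frac{J_1D_0-J_0D_1}{\alpha\mu_1+\beta\mu_0}.\tag{3}$$
In the combination $\alpha\mu_1''+\beta\mu_0''$ of second derivatives along the curve, the terms containing $2\zeta'+s\zeta''$ cancel. This leaves
$$(\alpha k+\beta)\mu_0''=(\alpha+\beta)\sigma(\zeta)^2\frac{z^2}{s}-\alpha\sigma(\eta_1)^2(c_1-z)^2-\beta\sigma(\eta_0)^2(c_0+z)^2.$$
The case $z=0$ is clear. Exchanging the inputs and negating $\zeta$ negates $z$, so we may assume $z>0$. With $r=\sigma(\zeta)/\sigma(\eta_0)$ and $\xi=1+c_0/z$, it suffices to prove
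$$r^2+r^2\alpha/\beta\le s\xi^2.\tag{4}$$

From (3), $\mu_1\ge sJ_1$ and $\mu_0\ge\bar sD_0$, we get
$$1/z\ge s\alpha/D_0+\bar s\beta/J_1.$$
By (1), $J_1\le\bar sc_1\beta$, and hence $z\le c_1\le2\gamma$. Bounding $J_1$ instead by the $\chi^2$ divergence $\beta^2/\sigma(\zeta)^2$ gives
$$\xi\ge U+U',\qquad U=1+\frac{sc_0\alpha}{D_0},\qquad U'=\frac{\bar sc_0\sigma(\zeta)^2}{\beta}.$$

Suppose first that $\eta_0>0$. Then $\zeta>0$, $s>\frac12$, and $\sigma$ decreases on $[\eta_0,\zeta]$. Thus $r\le1$ and $\alpha\le\bar sc_0\sigma(\eta_0)^2$, so the left side of (4) is at most $1+U'\le\xi$. Also $z\le c_1\le c_0$, so $\xi\ge2$ and $\xi\le s\xi^2$.

Suppose next that $\eta_0\le0$. Then (1) gives
$$D_0\le sc_0(1+m(\eta_0))\qquad\text{and}\qquad D_0\le\tfrac12(sc_0)^2\sigma(\eta_0)^2.$$
The first bound gives $U\ge\frac{1+m(\zeta)}{1+m(\eta_0)}$. Since $\sigma^2=(1+m)(1-m)$, we get $\sigma^2\le U\sigma(\eta_0)^2$ on $[\eta_0,\zeta]$. Hence
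$$r^2\le U,\qquad r^2\alpha/\beta\le UU'.\tag{5}$$
The second bound, with the identity $\alpha=\sigma(\zeta)\sigma(\eta_0)\sinh(\bar sc_0)$, gives
$$U\ge1+\frac{2\alpha}{sc_0\sigma(\eta_0)^2}\ge1+\frac{2r\bar s}{s}.\tag{6}$$
If $r\le1$, then (6) gives $U\ge r/s$. If $r>1$, then $U\ge1/s$ and $U\ge r^2$. In either case $r^2\le sU^2$.

We also have $r^2\alpha/\beta\le2sUU'$. For $s\ge\frac12$, this follows from (5). For $s\le\frac12$, (6) gives $2sUU'\ge4\bar sr^2\alpha/\beta$. Adding the two estimates proves (4).

*Step 2: choice of $k$.* By (2), $\tau=\sup_sf(s)/(\bar sE+sR)\le1$. The function $f$ is positive and tends to zero at both ends, so the supremum is attained at an interior point $s^*$. Choose $k$ so that the curve passes through the minimizer in (2) at $s^*$.

Along this curve, $\Phi=q\mu_1+(1-q)\mu_0$ is concave, dominates $f$, and equals $f$ at $s^*$. The line $\tau(\bar sE+sR)$ also dominates $f$ and equals it at $s^*$. As $f$ is differentiable, this line is tangent to $\Phi$. Therefore $\Phi\le\bar sE+sR$. Take $t_0=1/(qk+1-q)$ and $t_1=kt_0$. ∎

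We now prove the sphere-packing bound for both models at once. Let $d=1$ for a known velocity and $d=2$ for an unknown one. Fix $0<R'<dR$ and $E>E_{\rm sp}(R')$, and apply Lemma 2 with $(E,R')$ to each $q_n$.

The total price $\sum_nt_{n,x_n(\theta)}$ has mean at most $N$ over $\theta$. It is therefore at most $N+1$ on a set $\mathcal G$ of measure at least $1/(N+1)$.

Choose $s_0\in(0,\frac12)$, independent of $N$, with $2\gamma^2s_0^2\le\min(E,R')$ for all $q$. Let $Q^s=\prod_nQ_{\zeta_n(s)}$. Let $\bar Q$ be the average of $Q^s$ over $N$ equally spaced points of $[s_0,1-s_0]$. On this interval $|\zeta_n'|\le2\gamma/s_0$, so $Q^s\le O(N)\,\bar Q$ throughout it.

Let $\mathcal Y_\theta$ be the set of outputs on which the estimate is correct for $\theta$. Then $\int\bar Q(\mathcal Y_\theta)\,d\theta\le(2\delta)^d$. So a subset of $\mathcal G$ of measure at least $1/(2N+2)$ satisfies
$$\bar Q(\mathcal Y_\theta)\le(2N+2)(2\delta)^d.\tag{7}$$

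Fix $\theta$ in this subset. Let $D(s)$ and $J(s)$ be the sums of the $D_x$ and $J_x$ along its codeword. For every $s$,
$$\bar sD(s)+sJ(s)\le(N+1)(\bar sE+sR').$$
The closed sets $\{D\le(N+1)E\}$ and $\{J\le(N+1)R'\}$ thus cover $[s_0,1-s_0]$. They contain $s_0$ and $1-s_0$ respectively, so they share a point $s$.

Let $V$ be the product of the corresponding tilted laws $Q_{\eta_{x_n}}$, and let $P_\theta$ be the true output law. By Chebyshev's inequality, on a set of $V$-probability at least $\frac34$,
$$V\le e^{NR'+O(\sqrt N)}Q^s\qquad\text{and}\qquad V\le e^{NE+O(\sqrt N)}P_\theta.$$
By (7), the part of this set inside $\mathcal Y_\theta$ has $V$-probability $o(1)$. Hence $P_\theta(\mathcal Y_\theta^c)\ge e^{-NE-O(\sqrt N)}$. Integrate over $\theta$, and let $E\downarrow E_{\rm sp}(R')$ and $R'\uparrow dR$. The function $E_{\rm sp}$ is finite and convex, hence continuous, so
$$E_{\rm k}(R)\le E_{\rm sp}(R),\qquad E_{\rm u}(R)\le E_{\rm sp}(2R).\tag{8}$$

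For the zero-rate converse, average Lemma 1 over all $a$ with $|a|_c>2\delta$, and use $\int d_n(a)\,da=2q_n(1-q_n)$.

### B. Proof of Achievability

By continuity, we may fix $q\in(0,\frac12)$. Cut the circle into $\lceil1/\delta\rceil$ equal arcs. Give each arc an independent, uniformly drawn word of weight $\lfloor qN\rfloor$. Let $S_n$ be the union of the arcs whose $n$th bit is 1. By (R2), we may take the channel to be $W_q$.

Decode by maximum empirical mutual information. The output has conditional type $V$ with probability at most $e^{-ND(V\|W_q|P_q)+o(N)}$. Given this type, some other word scores at least as well with probability at most $e^{-N(I(P_q,V)-R)^++o(N)}$, by the standard type estimates [7]. Therefore $E_{\rm k}(R)\ge F(\rho,q)-\rho R$ for every $\rho\in[0,1]$.

To compare with [1], let $\rho>0$ and $s=\rho/(1+\rho)$. Hölder's inequality gives
$$\bar sE_0(\rho,q)=\min_\zeta\,-\log\big(qe^{-\mu_1}+(1-q)e^{-\mu_0}\big).$$
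Evaluate the right side at the minimizer in (2). By Jensen's inequality, $E_0(\rho,q)<F(\rho,q)$ unless $\mu_0=\mu_1$ there, that is, unless $\zeta=0$. The minimizer satisfies $(1-q)\alpha=q\beta$, so $\zeta=0$ forces $q=\frac12$. For $R<C$, the optimal $\rho$ in $E_r(R,q^*)$ is positive, and the strict inequality follows.

At low rates, draw the bits i.i.d. $\mathrm{Bern}(q)$ instead. By Hoeffding's inequality, for some realization all distances are at least $N(2q(1-q)-2\sqrt R)$ and (R2) applies. The union–Bhattacharyya bound gives $E_{\rm k}(R)\ge(2q(1-q)-2\sqrt R)B(q)-R$. ∎

## IV. Unknown Velocity

Let
$$\lambda(q)=\min\{30q,\ 2+18q,\ 6+6q\}.$$
This is the linear interpolation of $36q(1-q)$ at $q=0,\frac16,\frac13,\frac12$. For a probability measure $\nu$ on $[0,\frac12]$, define
$$A(\nu)=\min\Big\{\int qB(q)\,d\nu,\ \frac1{21}\int\lambda(q)B(q)\,d\nu\Big\},\qquad E^*=\max_\nu A(\nu).$$
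Also put $\Delta(q)=\min\{q,\lambda(q)/21\}=\min\{q,\frac27(1+q)\}$.

**Theorem 2.** *We have $E_{\rm u}(0+)=E^*$, and for every fixed $\delta<\frac1{12}$,*
$$\lim_{N\to\infty}-\tfrac1N\log\varepsilon_{\rm u}(N,\delta)=E^*.$$
*More precisely, for every $R>0$,*
$$E_{\rm u}(R)\le\min\{E^*,E_{\rm sp}(2R)\},\tag{9}$$
$$E_{\rm u}(R)\ge E^*-2B(0)\sqrt R-2R,\tag{10}$$
$$E_{\rm u}(R)\ge\max_{q>0}\,\min\{E_r(2R,q),\ (1-u(q))\Delta(q)\}.\tag{11}$$

**Theorem 3.** *Let $p[\cdot]\equiv p$, and write $u$, $B$ and $E_r(R)=E_r(R,\frac12)$ for the quantities of the BSC$(p)$. Then*
$$E_{\rm u}(R)=\min\{\tfrac37B,\ E_r(2R)\}$$
*in each of the following cases:*

- *(a) $p\ge0.28$, at every rate;*
- *(b) any $p$, when $2R>R_{\rm cr}:=\log2-h\big(\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}\big)$;*
- *(c) $p\ge0.17$, when $2R\le\log\frac2{1+u}-\frac37B$.*

**Remark 1.** Since $q(1-q)\le\Delta(q)$ and $\lambda(q)\le36q(1-q)$, we have
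$$\tfrac12\le E_{\rm u}(0+)/E_{\rm k}(0+)\le\tfrac67.$$
Constant noise attains $\frac67$. If $qB(q)$ is maximized at some $q\le\frac25$, then $E^*=\max_qqB(q)$.

**Remark 2.** In the example of [1], $p[q]=0.1+0.7q$. There $E_{\rm k}(0+)\approx0.055$ and $E^*\approx0.032$, while $E_r(0,q^*)\approx0.050$. So the exponent stated in [1] for an unknown velocity is not achievable at low rates. The cause is that distant trajectories can meet many times, contrary to [1, Lemma 1]. By (11), that exponent is achievable near the maximal rate.

### A. Proof of Converse

The second bound in (9) is (8). For the first, let $\delta<\frac1{12}$, so that Lemma 1 applies to every nonzero offset with entries in $\frac16\mathbb Z/\mathbb Z$. Put $\bar d(t)=\sum_nB(q_n)d_n(t)$.

Average Lemma 1 over $a\in\{0,\frac12\}$ with $b=\frac12$. Then average it over $a\in\{0,\frac13,\frac23\}$ with $b=\frac13$. Finally, apply it with $(a,b)=(\frac16,0)$. This gives
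$$\log(1/\varepsilon)-O(\sqrt N)\le\min\big\{\tfrac12\bar d(\tfrac12),\ \tfrac23\bar d(\tfrac13),\ \bar d(\tfrac16)\big\}.$$
The first term is at most $\sum_nq_nB(q_n)$. The average of the three terms with weights $\frac27,\frac37,\frac27$ equals $\frac17\sum_{i=0}^5\bar d(i/6)$.

Let $j(w)$ count the points of $w+\frac16\mathbb Z$ in $S_n$, so that $\int j\,dw=6q_n$. Every integer $j$ satisfies $j(6-j)\le\min\{5j,2+3j,6+j\}$. Hence
$$\sum_{i=0}^5d_n(i/6)=\frac13\int j(6-j)\,dw\le\frac13\lambda(q_n).$$
Thus $\log(1/\varepsilon)\le NA(\nu)+O(\sqrt N)$, where $\nu$ is the empirical distribution of the $q_n$. ∎

### B. Proof of Achievability

The converse used only aliases of order dividing 6. We must meet those constraints while also separating the aliases of every other order.

Fix $T\ge7$, and let $K$ be the product of the primes up to $T$. Call $D:\mathbb Z_K\to[0,\infty)$ *$A$-separating* if its mean is at least $A$ on every coset of every subgroup, except for the set $\{0\}$.

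**Lemma 3.** *For every $\nu$, there are shift-invariant random patterns $G^q:\mathbb Z_K\to\{0,1\}$, with $\mathrm{Bern}(q)$ entries and at most $K/2$ ones, such that*
$$D(t)=\int B(q)\Pr\big(G^q(0)\ne G^q(t)\big)\,d\nu(q)$$
*is $A(\nu)$-separating.*

*Proof.* Write $A=A(\nu)$. For $S\subset\mathbb Z_6$, let $d_S(i)=|S\triangle(S+i)|/6$ and $e(S)=\big(\frac12d_S(3),\frac23d_S(2),d_S(1)\big)$. Direct counting gives:

| $S$ | $\{0\}$ | $\{0,1\}$ | $\{0,2\}$ | $\{0,1,2\}$ | $\{0,2,4\}$ | $\{0,1,3\}$ |
|---|---|---|---|---|---|---|
| $18e(S)$ | (3,4,6) | (6,8,6) | (6,4,12) | (9,8,6) | (9,0,18) | (3,8,12) |

Define five laws on subsets of $\mathbb Z_6$:

- $\Pi_0$, $\Pi_1$ and $\Pi_3$ are the point masses at $\emptyset$, $\{0\}$ and $\{0,1,2\}$.
- $\Pi_2$ gives probabilities $\frac23,\frac13$ to $\{0,1\},\{0,2\}$.
- $\Pi_3'$ gives probabilities $\frac34,\frac1{28},\frac3{14}$ to the last three sets in the table.

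Under $\Pi_0,\Pi_1,\Pi_2,\Pi_3,\Pi_3'$, the means of $18e$ are
$$(0,0,0),\quad(3,4,6),\quad(6,\tfrac{20}3,8),\quad(9,8,6),\quad\tfrac{54}7(1,1,1).$$
Each has the form $(y,y+\chi,y+3\chi)$, and only $\Pi_3$ has $\chi<0$.

Given $q$, draw $j\in\{\lfloor6q\rfloor,\lceil6q\rceil\}$ with mean $6q$, and draw $S$ from $\Pi_j$. When $j=3$, use $\Pi_3'$ instead with probability $\pi$. The vector $\int B(q)\,\mathbb E e(S)\,d\nu$ again has the form $(y,y+\chi,y+3\chi)$. For every $\pi$, its average with weights $\frac27,\frac37,\frac27$ is $\frac1{21}\int\lambda B\,d\nu$. For $\pi=0$, we have $y=\int qB\,d\nu$.

If $\chi\ge0$ at $\pi=0$, take $\pi=0$. Otherwise choose $\pi$ with $\chi=0$, which is possible because $\chi\ge0$ at $\pi=1$. In both cases all three coordinates are at least $A$. So $D_6(i)=\int B(q)\,\mathbb E d_S(i)\,d\nu$ satisfies
$$D_6(3)\ge2A,\qquad D_6(\pm2)\ge\tfrac32A,\qquad D_6(\pm1)\ge A.$$

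Identify $\mathbb Z_K$ with $\mathbb Z_6\times\mathbb Z_5\times\mathbb Z_{K/30}$. Independently for each $k\in\mathbb Z_{K/30}$, draw a set $S^k$ as above and a uniform injection $\iota_k:\mathbb Z_5\to\mathbb Z_6$. Put
$$G^q(i,j,k)=\mathbb 1\big(i+\iota_k(j)\in S^k\big).$$
This pattern is shift invariant and has the required entries. There are three cases for $t=(i,j,k)$.

- If $j=k=0$, then $D(t)=D_6(i)$.
- If $k=0$ and $j\ne0$, then $D(t)=\frac15\sum_{i'\ne i}D_6(i')$. This is at least $\frac75A$ when $i=0$, and at least $A$ otherwise.
- If $k\ne0$, then $D(t)=\int2q(1-q)B\,d\nu\ge\frac76A$, since $\lambda(q)\le36q(1-q)$.

Thus $D(t)\ge A$ for all $t\ne0$, and $D(t)\ge\frac{\ell}{\ell-1}A$ whenever $t$ has prime order $\ell$. The first bound handles cosets that avoid 0. A nontrivial subgroup contains a subgroup of prime order, on which the second bound compensates for $D(0)=0$. ∎

Let $M=\lceil4N/\delta\rceil$ and $L=KMN$. The *itinerary* of $\theta$ is the sequence $(\lfloor Lw_n\rfloor)_{n\le N}$. Call $\theta,\theta'$ *far* if $\max\{|w_N-w_N'|_c,|v-v'|_c\}>\delta$. Write their difference as $t_n=w_n'-w_n=a+nb$ with $a,b$ real. Let $j_n$ be the integer nearest to $Kt_n$, and put
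$$I_r=\{1\le n\le N:|Kt_n|_c<r\}.$$

**Lemma 4.** *(i) For $r\le1/M$, the set $I_r$ is an arithmetic progression. If the pair is far and $D$ is $A$-separating, then*
$$\sum_{n\in I_r}(D(j_n)-A)\ge-A(N/T+K).$$
*(ii) There are at most $L^2\,\mathrm{poly}(N)$ itineraries. For fixed $\theta$, the trajectories $\theta'$ with $|I_{1/M}|\ge2$ have only $\mathrm{poly}(N)$ itineraries.*

*Proof.* (i) We may assume $|I_r|\ge2$. For three indices in $I_r$, the integer
$$(n_2-n_1)(j_{n_3}-j_{n_1})-(n_3-n_1)(j_{n_2}-j_{n_1})$$
has modulus less than $4Nr\le1$, so it vanishes. The points $(n,j_n)$ therefore lie on a line. Its integer points advance by a coprime pair $(g,g')$ with $g\ge1$. Since $Kt_n-j$ is affine along the line, $I_r$ corresponds to consecutive integer points.

Along $I_r$, the residue $j_n \bmod K$ cycles through a coset. If this coset is not $\{0\}$, complete cycles contribute a nonnegative amount, and fewer than $K$ terms remain.

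If the coset is $\{0\}$, then $K\mid g'$, so $g$ is coprime to $K$. The case $g=1$ would give $|b|_c<2r/K$ and $|t_N|_c<2Nr/K<\delta$, which is impossible for a far pair. Hence $g>T$ and $|I_r|\le N/T+1$.

(ii) A square of side $1/L$ in the $(w_0,v)$ plane meets $O(N^2)$ of the lines $L(w_0+nv)\in\mathbb Z$. These cut it into $O(N^4)$ faces, and the itinerary is constant on each face. This proves the first claim.

If $n_1<n_2$ lie in $I_{1/M}$, then $K(n_2-n_1)b$ is within $2/M$ of an integer, and $K(a+n_1b)$ is within $1/M$ of an integer. This confines $(a,b)$ to $\mathrm{poly}(N)$ squares of side $O(N/M)$, which proves the second claim. ∎

All query functions $f_n=\mathbb 1_{S_n}$ below are constant on the arcs $[k/L,(k+1)/L)$. The decoder fixes one representative of each itinerary, and outputs the most likely one under the nominal channels $W_{q_n}$. An error requires that some representative far from $\theta$ be at least as likely as $\theta$.

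**Lemma 5.** *Let the $f_n$ be independent random functions with $\mathrm{Bern}(q)$ values, $q>0$, to which (R2) applies. Suppose $f_n(w)$ and $f_n(w')$ are independent whenever $|K(w-w')|_c\ge1/M$. Suppose also that, uniformly over far pairs, the Hamming distance $d_H$ between their codewords satisfies $\mathbb E\,u(q)^{d_H}\le e^{-NA'+o(N)}$. Then $E_{\rm u}(R)\ge\min\{A',E_r(2R,q)\}$.*

*Proof.* Use the Bhattacharyya bound for the $\mathrm{poly}(N)$ far representatives with $|I_{1/M}|\ge2$. There are at most $e^{2NR+o(N)}$ other representatives. Given the true codeword, the codeword of each of them has law at most $q^{-1}P_q^{\otimes N}$. Gallager's argument [6, Sec. 5.6] needs only this pairwise bound, and gives the exponent $E_r(2R,q)$. ∎

*The ensemble.* Independently for each $n$, draw $q_n\sim\nu$, a uniform offset $\phi_n\in\{0,\frac1N,\dots,\frac{N-1}N\}$, and $M$ independent copies $G_{n,0},\dots,G_{n,M-1}$ of $G^{q_n}$. Write
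$$\lfloor KMw+\phi_n\rfloor=iM+c,\qquad0\le c<M,\tag{12}$$
and set $f_n(w)=G_{n,c}(i\bmod K)$. Then $|S_n|\le\frac12$, and (R2) applies.

Two trajectories share the index $c$ at time $n$ with probability $\omega_n+O(1/N)$, where
$$\omega_n=(1-M|Kt_n|_c)^+=M\int_0^{1/M}\mathbb 1(n\in I_r)\,dr.$$
They never share it when $\omega_n=0$. If they share it, their indices $i$ differ by $j_n$. Otherwise their bits are independent given $q_n$. Since $\int2q(1-q)B\,d\nu\ge A(\nu)$, Lemmas 3 and 4 give, for every far pair,
$$\begin{aligned}\mathbb E\sum_nB(q_n)\mathbb 1\big(f_n(w_n)\ne f_n(w_n')\big)&\ge NA(\nu)+\sum_n\omega_n\big(D(j_n)-A(\nu)\big)-O(1)\\&\ge NA(\nu)(1-1/T)-O(1).\end{aligned}\tag{13}$$

*Proof of (10).* The summands in (13) are independent and lie in $[0,B(0)]$. Their sum falls $2B(0)N\sqrt R$ below its mean with probability at most $e^{-8NR}$. There are at most $e^{4NR+o(N)}$ pairs of itineraries. So some realization avoids all these deviations and satisfies the condition in (R2).

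For this realization, the union–Bhattacharyya bound gives the exponent $A(\nu)(1-1/T)-2B(0)\sqrt R-2R$. Optimize $\nu$ and let $T\to\infty$. The two limits in Theorem 2 follow from (10), the converse, and monotonicity in $\delta$.

*Proof of (11).* Take $\nu$ to be the point mass at $q$. Then (13) reads $\mathbb Ed_H\ge N\Delta(q)(1-1/T)-O(1)$. By independence across time, $\mathbb Eu(q)^{d_H}\le\exp(-(1-u(q))\mathbb Ed_H)$. Apply Lemma 5 and let $T\to\infty$. ∎

### C. Constant Noise

We now prove Theorem 3. Here $E^*=\frac37B$, attained by the point mass at $\frac12$. The loss in (10) comes from fluctuations in the distance between aliases. We remove it by using a fixed coarse layer to separate aliases, and a random fine layer to carry the rate.

*Achievability.* The pattern $G^{1/2}$ has exactly $K/2$ ones, and $D(t)=\Pr(G^{1/2}(0)\ne G^{1/2}(t))$ is $\frac37$-separating. Draw independent copies $G_n$ and offsets $\phi_n'$ as before, and put
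$$g_n(w)=G_n(\lfloor Kw+\phi_n'\rfloor),\qquad H_n=\mathbb 1\big(g_n(w_n)\ne g_n(w_n')\big).$$
For $n\in I_{1/M}$, we have $\mathbb EH_n\ge D(j_n)-2/N$.

The $g_n$ are constant on arcs of length $1/(KN)$. At that scale there are only $\mathrm{poly}(N)$ pairs of itineraries, by the count in Lemma 4(ii). There are also only $\mathrm{poly}(N)$ progressions of times. By Hoeffding's inequality, we can fix a realization in which every resulting sum of the $H_n$ is within $N^{2/3}$ of its mean. Lemma 4(i) then gives
$$\sum_{n\in I_r}\big(H_n-\tfrac37\big)\ge-N/T-o(N)\tag{14}$$
for all far pairs and all $r\le1/M$.

Set $f_n(w)=g_n(w)\oplus\xi_{n,c}$, where $c$ is as in (12) and the $\xi_{n,c}$ are independent fair bits. The index $c$ has period $1/K$ in $w$, so $|S_n|=\frac12$ exactly. Put
$$y_n=\frac12-\omega_n\frac{1-u}{2(1+u)}\in\Big[\frac u{1+u},\frac12\Big].$$
Up to an error $O(1/N)$, the $n$th factor of $\mathbb Eu^{d_H}$ is
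$$\omega_nu^{H_n}+(1-\omega_n)\tfrac{1+u}2=(1+u)\,y_n^{H_n}(1-y_n)^{1-H_n}.$$
Its negative logarithm is
$$\Big[-\log(1+u)-\tfrac37\log y_n-\tfrac47\log(1-y_n)\Big]+\big(H_n-\tfrac37\big)\log\frac{1-y_n}{y_n}.$$

The weight $\log\frac{1-y_n}{y_n}$ is a continuous function of $|Kt_n|_c$ that decreases from $B$ to $0$ on $[0,1/M]$. It is therefore a positive mixture of the indicators $\mathbb 1(n\in I_r)$, with total mass $B$. By (14), the last terms sum to at least $-BN/T-o(N)$.

The bracket is convex in $y_n$, with its unconstrained minimum at $\frac37$. So it is at least
$$A'=\begin{cases}\frac37B,&u\ge\frac34,\\ h(\frac37)-\log(1+u),&u<\frac34.\end{cases}$$
Lemma 5, followed by $T\to\infty$, gives $E_{\rm u}(R)\ge\min\{A',E_r(2R)\}$.

If $u\ge\frac34$, which holds for $p\ge0.17$, this is the required bound at every rate. If $u<\frac34$, then $\frac{\sqrt p}{\sqrt p+\sqrt{1-p}}<\frac37$. For $2R>R_{\rm cr}$, we then have
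$$E_r(2R)\le\log\tfrac2{1+u}-R_{\rm cr}<A',$$
which covers case (b).

*Converse.* By (9), $E_{\rm u}(R)\le\frac37B$. This settles (c), where $E_r(2R)\ge\log\frac2{1+u}-2R\ge\frac37B$.

Next, restrict a strategy to $\lfloor1/(3\delta)\rfloor^2$ trajectories whose values $(w_N,v)$ are $3\delta$ apart. This produces a code of rate $2R-o(1)$ for the BSC$(p)$. The reliability function of the BSC equals $E_r$ above $R_{\rm cr}$ [6], which settles (b).

For $p\ge0.046$, Barg and McGregor [9, Thm. 17] extend this equality down to a rate $R_1$. This rate is the McEliece–Rodemich–Rumsey–Welch bound at relative distance $u/(1+u)$, so $R_1\le h(y)$ with
$$y=\frac12-\frac{\sqrt u}{1+u}=\frac12\Big(1-\frac1{\cosh(B/2)}\Big)\le\frac{B^2}{16}.$$
Hence (a) holds for $2R>R_1$.

For $2R\le R_1$, it suffices to check that $E_r(R_1)\ge\frac37B$. Use $\log\frac2{1+u}=\frac B2-\log\cosh\frac B2\ge\frac B2-\frac{B^2}8$ and $h(y)\le y\log(e/y)$ to obtain
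$$E_r(R_1)\ge\frac B2-\frac{B^2}{16}\Big(3+2\log\frac4B\Big).$$
This is at least $\frac37B$ when $B(3+2\log(4/B))\le\frac87$. The left side is increasing on $(0,0.11]$ and is less than $1.13$ at $B=0.11$. Finally, $p\ge0.28$ gives $B<0.11$. ∎

## V. Conclusions and Further Research

For a known velocity, the optimal high-rate strategy uses one query size and one codeword composition, both tuned to the rate. For an unknown velocity, halving the rate is not the only cost. Aliases of orders 2, 3 and 6 cap the reliability at $E^*$, and aliases of all other orders cost nothing further.

Two ranges remain open. For a known velocity and $0<R<R_c$, the problem contains the low-rate reliability function of the BSC. For an unknown velocity, our bounds at positive rates do not meet in general outside the cases of Theorem 3. When the optimal query size is below $\frac12$, one obstacle is composition: we do not know how to give exponentially many moving trajectories distinguishable codewords of nearly equal weight. Such a construction would be the natural route to $E_{\rm u}(R)=E_{\rm k}(2R)$ at high rates.
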